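# Variable Aggregation beyond Symmetry: A Shapley–Folkman Theorem for Integer Counts and an Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable aggregation replaces the binary variables of identical blocks by their sums, but blocks in applications are often only similar. We study the relaxation that keeps a perspective description of each block and requires only the sums to be integer. Suppose that the blocks interact through $m$ quantities, that each block chooses one of finitely many convex modes, and that the modes in each cluster lie within distance $\varepsilon$ of those of a reference block. We prove that integer mode counts then leave an error of at most $20m\varepsilon$, regardless of the size of the blocks and the numbers of blocks, modes and clusters.

Our main result determines how much other aggregated variables can add. Consider on/off blocks with fixed outputs in a Euclidean ball of radius $\varepsilon$, coupled by a 1-Lipschitz convex cost. One count leaves a gap of at most $(1/2+o(1))\varepsilon\sqrt m$. In the worst case, any $2^{o(m)}$ integer linear forms chosen independently of the objective leave a gap of at least $(1/2-o(1))\varepsilon\sqrt m$. Improving this worst-case gap by a constant factor takes $2^{\Theta(m)}$ forms.

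## 1. Introduction

Many mixed-integer convex models consist of numerous blocks, such as generators or sensors, tied together by a few linking constraints. When blocks are identical, it is natural to record only how many of them take each decision. This idea underlies orbital shrinking (Fischetti and Liberti, 2012), the aggregation of identical generators (Knueven et al., 2018) and the folding of symmetric programs (van der Hulst, 2026). Wu et al. (2026) combine it with the perspective reformulation (Günlük and Linderoth, 2010). For blocks whose binary variables obey a totally unimodular system, they show that aggregation is exact and yields a convex hull description.

Exactness requires the blocks to coincide, and real blocks seldom do. One classical response replaces similar blocks by copies of a representative, as in clustered unit commitment (Palmintier and Webster, 2014). If each of $N$ blocks is moved by $\varepsilon$, the error can reach $N\varepsilon$. Another response keeps the true blocks and convexifies them. By the Shapley–Folkman lemma, the error then does not grow with $N$, but it can be as large as a whole block, however similar the blocks are (Starr, 1969; Aubin and Ekeland, 1976). Dey and Xu (2026) show that it tends to zero when enough blocks are locally smooth.

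A third line of work keeps the true data and imposes integrality on a few linear forms. Keeping only group totals integer is a standard device in approximation schemes (Jansen, 2010). Brinkop et al. (2025) give schemes with small additive violation for pure integer programs with few constraints and for $n$-fold programs. Bader et al. (2018) and Paat et al. (2022) show that overlapping forms can give exact reformulations with far fewer integer variables. Lower bounds in terms of the number of original variables appear in Bader et al. (2018) and, for extended formulations, in Cevallos et al. (2018). We know of no earlier lower bound that is superpolynomial in the number of linking constraints for data of bounded size.

This paper asks how accurate aggregation is without symmetry, and whether better aggregated variables than counts exist. We obtain three groups of results.

- **Counts work for similar blocks.** For the blocks of Wu et al., the error is proportional to their dissimilarity and independent of their number and size (Theorem 1). When modes are counted, it is at most $20m\varepsilon$ for any numbers of modes and clusters, and the order $m\varepsilon$ is best possible (Theorem 2).

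- **One count is asymptotically optimal for on/off blocks.** Consider fixed outputs in a Euclidean ball of radius one and a 1-Lipschitz convex coupling cost. Let $\gamma(m,q)$ be the worst-case gap left by the best $q\ge1$ integer linear forms, chosen from the outputs but not from the objective. Whenever the left side is defined, Theorems 3 and 4 give
$$\tfrac12\sqrt{m-11\log_2(4qm)}\ \le\ \gamma(m,q)\ \le\ \tfrac12\sqrt{m+3+2\ln m}.$$
The upper bound uses a single count. The lower bound allows arbitrary integer coefficients.

- **Two further lower bounds hold.** With one linking constraint, a worst-case gap of $\delta$ needs $\exp(\Omega(\sqrt{\log(1/\delta)}))$ forms. Deciding feasibility exactly for all right-hand sides can need $2^{\Omega(m^{1/3})}$ forms, even for $\pm1$ data (Theorem 5).

Section 2 sets up the relaxations. Section 3 bounds their error, and Section 4 proves the optimality of counts. Sections 5 and 6 treat unit commitment and separable problems, and Section 7 concludes. The main proofs are in the appendices.

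Subscripts index blocks and superscripts index entries of vectors. Sums of sets are Minkowski sums, $\alpha\Lambda=\{\alpha x:x\in\Lambda\}$, and $\|\cdot\|$ is the Euclidean norm. The indicator vector of a set $S$ is $\mathbf 1_S$.

## 2. Problem formulation

Let $N$ blocks be partitioned into clusters $\mathcal I_1,\dots,\mathcal I_T$. Cluster $t$ has a nonempty polytope $\mathcal P_t\subseteq[0,1]^k$, defined by a totally unimodular system with an integer right-hand side. Block $i$ has nonempty compact convex sets $\Lambda_{is},\Gamma_{is}\subset\mathbb R^m$ for $s=1,\dots,k$. Its possible outputs under the decision $y$ form the set
$$C_i(y)=\sum_{s=1}^k\big(y^s\Lambda_{is}+(1-y^s)\Gamma_{is}\big).\tag{1}$$

These are the blocks of Wu et al. (2026), mapped to the $m$ quantities through which they interact: the cost and the left-hand sides of the linking constraints. For fractional $y$, the constraint $u\in C_i(y)$ is the perspective relaxation. The problem is
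$$\text{(P)}\qquad\min\Big\{G\Big(\sum_iu_i\Big):\ u_i\in C_i(y_i),\ y_i\in\mathcal P_t\cap\mathbb Z^k\ \ (i\in\mathcal I_t,\ t\le T)\Big\}.$$
The convex function $G$ may take the value $+\infty$ to express hard constraints.

The *count relaxation* (P-count) replaces the conditions $y_i\in\mathbb Z^k$ by
$$Y_t:=\sum_{i\in\mathcal I_t}y_i\in\mathbb Z^k,\qquad t=1,\dots,T.$$
It has $kT$ integer variables and keeps the continuous variables of every block.

**Definition 1.** Let $K\subset\mathbb R^m$ be nonempty, compact and convex, with $K=-K$. The blocks are *$K$-similar* if each cluster has a reference block $\bar C_t$ of the form (1) such that
$$C_i(y)\subseteq\bar C_t(y)+K\quad\text{and}\quad\bar C_t(y)\subseteq C_i(y)+K$$
for all $i\in\mathcal I_t$ and all binary $y\in\mathcal P_t$.

The main example is a ball of radius $\varepsilon$ in any norm. If only costs differ, $K$ can be a segment on the cost axis.

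**Definition 2.** (P-count) has *error at most $\rho K$* if the following holds. For all $y_i\in\mathcal P_t$ with integer counts and all $u_i\in C_i(y_i)$, there are binary $z_i\in\mathcal P_t$ with the same counts, and $u_i'\in C_i(z_i)$, such that $\sum_iu_i-\sum_iu_i'\in\rho K$.

To compare counts with other aggregated variables, we use on/off blocks with fixed outputs. Block $i$ produces $a_i\in\mathbb R^m$ at cost $c_i$ when on, and nothing when off. Let $A$ have columns $a_i$, and let $W\in\mathbb Z^{q\times N}$. We consider
$$\text{(B)}\qquad\min\{c^\top y+G(Ay):y\in\{0,1\}^N\},$$
$$\text{(B-}W\text{)}\qquad\min\{c^\top y+G(Ay):y\in[0,1]^N,\ Wy\in\mathbb Z^q\}.$$
The second problem relaxes the first for every $W$. It is the count relaxation when the rows of $W$ are the indicators of the clusters.

**Definition 3.** Let $\operatorname{gap}(A,W)$ be the supremum of the difference between the optimal values of (B) and (B-$W$), over all $c\in\mathbb R^N$ and all convex 1-Lipschitz functions $G$. Set
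$$\gamma(m,q)=\sup_A\ \inf_{W\in\mathbb Z^{q\times N}}\operatorname{gap}(A,W),$$
where $A$ ranges over all matrices with $m$ rows whose columns lie in some Euclidean ball of radius one.

The ball may be far from the origin. Without any integer form the gap is then unbounded, since a single block with output $a$ already has gap $\|a\|/2$.

## 3. Integration of variable aggregation with nonidentical blocks

Exchanging decisions within a cluster costs little, provided that few blocks take part.

**Lemma 1.** *Let the blocks be $K$-similar and let $\mathcal J\subseteq\mathcal I_t$. If $y_i,z_i\in\mathcal P_t$ and $\sum_{i\in\mathcal J}y_i=\sum_{i\in\mathcal J}z_i$, then*
$$\sum_{i\in\mathcal J}C_i(y_i)\subseteq\sum_{i\in\mathcal J}C_i(z_i)+2|\mathcal J|K.$$

**Theorem 1.** *For $K$-similar blocks, (P-count) has error at most $2(m+kT)K$. If $k=1$, it has error at most $4mK$ for any number of clusters.*

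*Proof.* Both statements are proved in Appendix A. ∎

For $K=\{0\}$, this recovers the exactness of aggregation for identical blocks. The proof is the usual count of fractional variables at a vertex, which is the source of the term $kT$.

We next remove that term when $\mathcal P_t$ is the simplex $\{y\ge0:\sum_sy^s=1\}$. Each block then chooses one of $k$ convex *modes*, and $Y_t$ counts the blocks in each mode. Any finite union of compact convex sets can be modeled in this way.

A vertex of the relaxation may now have arbitrarily many fractional blocks even when $m=1$, because they can form a long alternating cycle. We cut such cycles with the following extension of a theorem of Stromquist and Woodall (1985), whose halving argument we adapt. Grandoni et al. (2014) used that theorem to round matchings under several budgets.

**Lemma 2.** *Partition an interval into finitely many subintervals. Let $x$ take a constant value in $[0,1]$ on each of them, and let $\mu$ be a bounded measurable function with values in $\mathbb R^m$. Then some step function $\theta$ with values in $\{0,1\}$ satisfies $\int\theta\mu=\int x\mu$ and has at most $2m$ jumps in total in the interiors of the subintervals.*

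*Proof.* See Appendix B. ∎

**Theorem 2.** *If the blocks are $K$-similar and every $\mathcal P_t$ is the simplex, then (P-count) has error at most $20mK$. The factor $20m$ cannot be replaced by a number below $(m-2)/3$, even for one cluster, two modes and a Euclidean ball $K$.*

*Proof.* See Appendix C. ∎

This is a Shapley–Folkman bound in which the dissimilarity of the blocks takes the place of their size.

## 4. Tightness of counts among all aggregated variables

### 4.1. The gap left by counts

For fixed outputs, the factor $m$ improves to $\sqrt m$, and the costs need not be similar. The proof uses the pairwise rounding of Srinivasan (2001).

**Theorem 3.** *Suppose that the outputs in each cluster lie in a Euclidean ball of radius $\varepsilon$, and let the rows of $W$ be the cluster indicators. Then $\operatorname{gap}(A,W)\le\varepsilon\sqrt m$. If there is only one cluster, then*
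$$\operatorname{gap}(A,W)\le\frac\varepsilon2\sqrt{m+3+2\ln m}.$$

*Proof.* See Appendix D. ∎

### 4.2. An exponential lower bound

One might hope to do better with overlapping clusters, weighted sums or random hash functions of the data. All of these are choices of $W$, so they are covered by the lower bound below.

Suppose that the columns of $W$ indexed by a set $S$ sum to zero modulo 2. Then $\frac12\mathbf 1_S$ is feasible for (B-$W$). We look for such a set that is hard to round.

For a power of two $n\ge4$, let $F_n$ consist of the $2^{n-2}$ vectors in $\{\pm1\}^n$ that have first entry $1$ and an even number of entries $-1$. Given a map $\omega:F_n\to\mathbb F_2^q$, call $\xi\in F_n$ *isolated* if
$$\omega(\xi)\notin\operatorname{span}\{\omega(v):v\in F_n,\ v\perp\xi\}.$$

**Lemma 3.** *For every $\omega$, the fraction of isolated vectors is at most $4q(16/27)^{n/4}$.*

*Proof.* See Appendix E. ∎

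The lemma combines two known tools: the polynomial of Frankl and Wilson (1981), and the rank product inequality used by Lubetzky and Stav (2009) and Haviv (2018) to bound the minrank of graphs.

A vector that is not isolated gives a half-integral solution that cannot be rounded accurately in one direction. Averaging over rotations turns this into $m-O(\log(qm))$ orthogonal directions at once.

**Theorem 4.** *Let $q\ge1$, $m>11\log_2(4qm)$, $\bar a\in\mathbb R^m$ and $\varepsilon>0$. There is a family of $N=(m+q)^{O(m)}$ outputs, each at distance $\varepsilon$ from $\bar a$, with the following property. For every $W\in\mathbb Z^{q\times N}$ there are $c\in\{0,\varepsilon\}^N$ and $b\in\mathbb R^m$ such that, for $G(u)=\|u-b\|$, problem (B-$W$) has value $0$, while (B) has value at least*
$$\frac\varepsilon2\sqrt{m-11\log_2(4qm)}.$$

*Proof.* See Appendix F. ∎

**Corollary 1.** *As $m\to\infty$, we have $\gamma(m,q)=(1/2+o(1))\sqrt m$ whenever $1\le q\le2^{o(m)}$. For each fixed $\eta\in(0,1/2)$, the least $q$ with $\gamma(m,q)\le\eta\sqrt m$ is $2^{\Theta(m)}$.*

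*Proof.* The first claim follows from Theorems 3 and 4. By Theorem 4, the inequality $\gamma(m,q)\le\eta\sqrt m$ requires $11\log_2(4qm)\ge(1-4\eta^2)m$. Conversely, a unit ball is covered by at most $(3/\eta)^m$ balls of radius $\eta$. Theorem 3 applies to the resulting clusters. ∎

Thus the first aggregated variable removes the dependence on the size of the blocks, and subexponentially many further ones give no asymptotic gain in the worst case. Plain clustering attains the optimal number of integer variables, up to the constant in the exponent.

### 4.3. One linking constraint, and exactness

Theorem 4 needs many linking constraints, and it chooses the costs after $W$. Part (a) below removes the first feature and part (b) the second, each with a weaker conclusion.

**Theorem 5.**

*(a) For every $q\ge1$,*
$$\tfrac12(q+2)^{-11\log_2(4q)}\le\gamma(1,q)\le1/q.$$

*(b) For every power of two $n\ge4$, there is a $\pm1$ matrix $A$ with at most $n^3$ rows and the following property. If $W$ has $q$ rows and $q+n^3<\frac14(27/16)^{n/4}$, then for some integer vector $b$ the system $Ay=b$ has a solution feasible for (B-$W$), but no binary solution.*

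*Proof.* See Appendix G. ∎

Part (a) rules out every scheme with polylogarithmically many forms in $1/\delta$, such as one count for each binary digit of the coefficients.

## 5. Application to the unit commitment problem

Consider the dynamic programming formulation of Bacci et al. (2024) over $H$ periods. A commitment is a path in a graph with $k=O(H^2)$ arcs, and each ON arc carries a polytope of power trajectories. Generators with the same minimum up and down times and the same initial state share this graph, so they can form a cluster.

Choose a reference generator for each cluster, and assume the following.

1. Every ON arc admits a trajectory for each generator and for its reference.
2. Each output, ramping, start-up and shut-down limit differs from its reference value by at most $\rho$.
3. Costs are convex on each arc. A trajectory of a generator and one of its reference differ in cost by at most $\sigma$ whenever they have the same commitment and differ by at most $H\rho$ in every period.

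**Corollary 2.** *Under these assumptions, let $\alpha=2(H+1+kT)$, and suppose that (P-count) with exact demand constraints has finite value LB. Then there are feasible schedules for the individual generators whose total cost is at most $\mathrm{LB}+\alpha\sigma$, and whose total output is within $\alpha H\rho$ of the demand in every period.*

*Proof.* The outputs are the $H$ powers and the cost, so $m=H+1$. On each arc, represent the cost by its epigraph, truncated at a height common to the cluster.

Each trajectory polytope is defined by bounds and difference constraints in at most $H$ variables, which form a totally unimodular system. Changing its right-hand side by at most $\rho$ moves it by at most $H\rho$ in the Hausdorff distance of the maximum norm (Schrijver, 1986, Theorem 10.5). The ON arcs of a path cover disjoint periods. Hence the blocks are $K$-similar for $K=[-H\rho,H\rho]^H\times[-\sigma,\sigma]$, and Theorem 1 applies. ∎

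Neither bound depends on the number of generators. If only costs differ, then $\rho=0$ and the demand is met exactly. Counting whole commitments instead of arcs uses more integer variables, but by Theorem 2 it replaces $\alpha$ with $20(H+1)$.

## 6. Application to separable mixed-integer convex optimization

In the separable problem of Wu et al. (2026), each block has one binary variable and produces nothing when off. Suppose that its output set when on belongs to a family $\{\Lambda(\vartheta):\vartheta\in[0,1]^\nu\}$. Suppose also that, in some norm, the Hausdorff distance between $\Lambda(\vartheta)$ and $\Lambda(\vartheta')$ is at most $L\|\vartheta-\vartheta'\|_\infty$, where $L>0$. No two blocks need to be equal.

**Corollary 3.** *For every $\delta>0$, some count relaxation with at most $\lceil2mL/\delta\rceil^\nu$ integer variables has error at most $\delta$ in that norm, for any number of blocks.*

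*Proof.* Cluster the parameters by a grid with $g=\lceil2mL/\delta\rceil$ cells per side. The blocks are similar to within $L/(2g)$, and Theorem 1 with $k=1$ gives error at most $2mL/g$. ∎

In the line cover problem, sensor $i$ covers a length $x\in[0,u]$ at cost $a_ix^2+c_i$. Suppose that $u$ is common to all sensors, $a_i\in[0,a_{\max}]$ and $c_i\in[0,c_{\max}]$. Then $m=2$ and only costs differ. A grid of $g^2$ clusters gives a solution that covers the line exactly and exceeds the lower bound by at most $4(a_{\max}u^2+c_{\max})/g$.

## 7. Conclusion

Variable aggregation does not need exact symmetry. Integer counts leave an error proportional to the dissimilarity of the blocks and independent of their number and size. For on/off blocks with fixed outputs, no subexponential family of integer linear forms chosen independently of the objective does asymptotically better than one count in the worst case.

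Our lower bounds concern linear forms of the original variables. They do not restrict formulations with auxiliary variables or cuts derived from the objective. For fixed $m$, we have not determined the number of forms needed for gap $\delta$: it lies between $\exp(\Omega(\sqrt{\log(1/\delta)}))$ and a polynomial in $1/\delta$. We also leave open whether the term $kT$ in Theorem 1 is necessary, and we report no computational experiments.

## Appendix A. Proofs of Lemma 1 and Theorem 1

**Lemma 1.** For a convex set $\Lambda$ and $\alpha,\beta\ge0$, we have $\alpha\Lambda+\beta\Lambda=(\alpha+\beta)\Lambda$. Every convex combination of points of $\mathcal P_t$ therefore satisfies
$$C_i\Big(\sum_l\lambda_ly_l\Big)=\sum_l\lambda_lC_i(y_l),\tag{2}$$
and the same holds for $\bar C_t$.

Since $\mathcal P_t$ has binary vertices, the inclusions in Definition 1 extend to all of $\mathcal P_t$. Identity (2) also shows that $\sum_{i\in\mathcal J}\bar C_t(y_i)$ depends only on $\sum_{i\in\mathcal J}y_i$. Hence
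$$\sum_{i\in\mathcal J}C_i(y_i)\subseteq\sum_{i\in\mathcal J}\bar C_t(y_i)+|\mathcal J|K=\sum_{i\in\mathcal J}\bar C_t(z_i)+|\mathcal J|K\subseteq\sum_{i\in\mathcal J}C_i(z_i)+2|\mathcal J|K.\qquad∎$$

**Theorem 1.** Write $u_i=\sum_s(y_i^sw_{is}+(1-y_i^s)w'_{is})$ with $w_{is}\in\Lambda_{is}$ and $w'_{is}\in\Gamma_{is}$, and hold these points fixed. The total output is then affine in $y$. The decisions with the given counts and total output form a polytope. Replace $y$ by one of its vertices.

Let $f$ be the number of blocks with nonintegral $y_i$. Each of them has a direction $d_i\ne0$ with $y_i\pm d_i\in\mathcal P_t$. If $f>m+kT$, a nontrivial combination of these directions preserves the counts and the output, which is impossible at a vertex. Thus $f\le m+kT$.

If $k=1$, only the $T'$ clusters that contain a fractional block impose conditions, so $f\le m+T'$. Each of these clusters contains at least two fractional blocks, because its count is integer. Hence $2T'\le f$ and $f\le2m$.

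The $f_t$ fractional decisions in cluster $t$ sum to an integer vector in $f_t\mathcal P_t$. By total unimodularity, this vector is a sum of $f_t$ integer vectors of $\mathcal P_t$ (Baum and Trotter, 1978). Assign them to the fractional blocks and leave all other blocks unchanged. By Lemma 1, outputs can be chosen so that the total changes by an element of $2fK$. ∎

## Appendix B. Proof of Lemma 2

We use the theorem of Hobby and Rice (1965). For any $m$ integrable functions on an interval, some $\pm1$ step function with at most $m$ jumps is orthogonal to all of them.

First suppose that $x$ takes values in $2^{-n}\mathbb Z$, and use induction on $n$. For $n=0$, take $\theta=x$. For $n\ge1$, let $\beta$ be the indicator of $\{x\ge1/2\}$, and put $x'=2x-\beta$. The induction hypothesis gives a function $\theta'$ for $x'$.

Choose a $\pm1$ step function $\sigma$ with at most $m$ jumps and $\int\sigma(\theta'-\beta)\mu=0$. Define
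$$\theta^\pm=\tfrac12(\theta'+\beta)\pm\tfrac12\sigma(\theta'-\beta).$$
At each point, one of these two functions equals $\theta'$ and the other equals $\beta$. Both satisfy $\int\theta^\pm\mu=\frac12\int(x'+\beta)\mu=\int x\mu$.

Now count the jumps interior to the subintervals, where $\beta$ is constant. A jump of $\sigma$ is a jump of at most two of the functions $\theta^\pm$. Any other jump is a jump of $\theta'$ and belongs to only one of them. The two functions have at most $2m+2m$ interior jumps together, so one has at most $2m$.

For general $x$, approximate its values by dyadic numbers. The binary step functions with at most $2m$ interior jumps form a compact subset of $L^1$, so a subsequence of the solutions converges to a solution. ∎

## Appendix C. Proof of Theorem 2

Let $C_{is}$ and $\bar C_{ts}$ be the output sets of block $i$ and of the reference block in mode $s$. By (2), the total output is $u=\sum_{i,s}y_i^sw_{is}$ with $w_{is}\in C_{is}$. Hold these points fixed, and replace $y$ by a vertex of the polytope of decisions with the given counts and total output.

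**Step 1: the fractional graph.** Join block $i\in\mathcal I_t$ to the *mode node* $(t,s)$ whenever $0<y_i^s<1$, and discard isolated nodes. The edge values at each node have an integer sum. Hence all degrees are at least two, and the values at a node of degree two sum to one.

The graph is bipartite. The edge vectors with zero sum at every node therefore form a space of dimension $\sum_\kappa\nu_\kappa$, where $\nu_\kappa$ is the number of edges of component $\kappa$, minus its number of nodes, plus one. Since $y$ is a vertex, the output map is injective on this space. Thus $\sum_\kappa\nu_\kappa\le m$.

**Step 2: reduction to paths.** In each component that is a cycle, mark one block. In each other component, mark every block that has degree at least three or is adjacent to a mode node of degree at least three. The number of blocks marked in such a component is at most
$$\sum_{v:\deg v\ge3}\deg v\ \le\ 3\sum_v(\deg v-2)=6(\nu_\kappa-1).$$
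So at most $6m$ blocks are marked in all.

Delete the marked blocks and the mode nodes of degree at least three. What remains is a disjoint union of paths $j_1,i_1,j_2,\dots,i_{L-1},j_L$, where the $j_l$ are mode nodes and the $i_l$ are blocks. Let $i_0$ and $i_L$ be the marked neighbors at the ends of such a path. There is a number $x$, depending on the path, such that every edge $(i_{l-1},j_l)$ has value $x$ and every edge $(i_l,j_l)$ has value $1-x$.

**Step 3: cutting the paths.** Represent each path by an interval made of one unit interval for each mode node, and place these intervals end to end. On the unit interval of $j_l$, put $\mu=w_{i_{l-1}j_l}-w_{i_lj_l}$. Apply Lemma 2, with the paths as subintervals.

Let $\theta_l$ be the average of $\theta$ over the unit interval of $j_l$. Replace the values $x$ and $1-x$ at $j_l$ by $\theta_l$ and $1-\theta_l$. This gives a nonnegative array $\tilde y$ with the same counts and the same output $u$. Its sums over individual blocks need not equal one.

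An unmarked block $i_l$ receives the values $1-\theta_l$ and $\theta_{l+1}$. These select exactly one mode unless $\theta$ jumps inside the union of the two adjacent unit intervals. Each jump affects at most two blocks, and we mark those as well. At most $10m$ blocks are now marked, and every unmarked block selects exactly one mode.

**Step 4: repair.** Let $\mathcal J_t$ be the set of marked blocks in cluster $t$, and put $n_{ts}=\sum_{i\in\mathcal J_t}\tilde y_i^s$. This is the count $Y_t^s$ minus the number of unmarked blocks of the cluster in mode $s$. Hence $n_{ts}$ is a nonnegative integer, and $\sum_sn_{ts}=|\mathcal J_t|$.

Assign a mode $s(i)$ to each $i\in\mathcal J_t$, so that mode $s$ is used $n_{ts}$ times. By similarity and convexity,
$$\sum_{i\in\mathcal J_t}\sum_s\tilde y_i^sw_{is}\ \in\ \sum_sn_{ts}\bar C_{ts}+|\mathcal J_t|K\ \subseteq\ \sum_{i\in\mathcal J_t}C_{i,s(i)}+2|\mathcal J_t|K.$$
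Summing over the clusters proves the bound $20mK$.

**Sharpness.** We may assume $m\ge3$. Let $h\in\{m-2,m-1\}$ be even, let $\Delta$ be the simplex in $\mathbb R^h$, and put $D=2\varepsilon\sqrt h$. Take $h$ blocks with output zero when off. When on, block $i$ has the output set
$$\{(Dx,\,2\varepsilon(1-x^i)):x\in\Delta\}\subset\mathbb R^{h+1}\subseteq\mathbb R^m.$$
This set is within $\varepsilon$ of the reference set $\{(Dx,\varepsilon):x\in\Delta\}$.

Switch each block half on, with block $i$ using the $i$th vertex of $\Delta$. The count is $h/2$ and the output is $(D\mathbf 1/2,0)$.

Now let a set $I$ of $h/2$ blocks be fully on, and let $X$ be the sum of their points in $\Delta$. The first part of the error has norm $D\|X-\mathbf 1/2\|$. Its last coordinate is at least
$$2\varepsilon\sum_{j\notin I}X^j\ \ge\ \varepsilon h/2-D\|X-\mathbf 1/2\|.$$
The error therefore has norm at least $\varepsilon h/(2\sqrt2)\ge\varepsilon(m-2)/3$. ∎

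## Appendix D. Proof of Theorem 3

Let $y$ be optimal for (B-$W$). We may take it to be a vertex of the polytope of points with the same counts and the same $Ay$, since the objective is affine on that polytope. As in Appendix A, it has $f\le2m$ fractional coordinates. For one cluster, $f\le m+1$.

While a fractional coordinate remains, choose two fractional coordinates $i,j$ in the same cluster. Add $s$ to the first and subtract $s$ from the second. Here $s$ is one of the two endpoints of its feasible interval, chosen randomly with mean zero. Each step makes at least one more coordinate binary.

The process ends at a binary vector $z$ with $\mathbb Ez=y$. Martingale increments are orthogonal, so sums over the steps satisfy
$$\mathbb E\sum2s^2=\mathbb E\|z-y\|^2\le\frac f4,\qquad\mathbb E\|A(z-y)\|^2=\mathbb E\sum s^2\|a_i-a_j\|^2.\tag{3}$$
Since $\|a_i-a_j\|\le2\varepsilon$, we obtain $\mathbb E\|A(z-y)\|^2\le\varepsilon^2f/2\le\varepsilon^2m$.

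For one cluster with center $\bar a$, always choose the closest pair. If $r$ fractional coordinates remain, summing over them gives
$$\sum_{i<j}\|a_i-a_j\|^2\le r\sum_i\|a_i-\bar a\|^2\le r^2\varepsilon^2.$$
The closest pair thus satisfies $\|a_i-a_j\|^2\le2\varepsilon^2(1+\frac1{r-1})$.

The conditional mean of $s^2$ is at most $1/4$, because the updated coordinate lies in $[0,1]$. Moreover, $r$ decreases at each step. Hence (3) gives
$$\mathbb E\|A(z-y)\|^2\le\varepsilon^2\Big(\frac{m+1}4+\frac12\sum_{l=1}^m\frac1l\Big)\le\frac{\varepsilon^2}4(m+3+2\ln m).$$

In both cases, the Lipschitz property yields
$$\mathbb E[c^\top z+G(Az)]\le c^\top y+G(Ay)+\big(\mathbb E\|A(z-y)\|^2\big)^{1/2}.\qquad∎$$

## Appendix E. Proof of Lemma 3

For $\xi,v\in F_n$, let $d(\xi,v)=(n-\xi^\top v)/4$, which is half their Hamming distance. It is an integer with $0\le d<n/2$. It equals $0$ exactly when $v=\xi$, and $n/4$ exactly when $v\perp\xi$. Define the integer matrix
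$$M(\xi,v)=\binom{d(\xi,v)-1}{n/4-1},$$
reading the binomial coefficient as a polynomial in its upper argument.

The diagonal entries are $\pm1$. Since $n/4$ is a power of two, Lucas' theorem shows that an off-diagonal entry is odd exactly when $n/4$ divides $d$, that is, when $v\perp\xi$.

Each row of $M$ is a polynomial in $v$ of degree less than $n/4$. On $\{\pm1\}^n$ it can be made multilinear. By the entropy bound for binomial sums, the rational rank of $M$ is at most
$$\sum_{j<n/4}\binom nj\le(256/27)^{n/4}.$$
Its rank modulo 2 is no larger.

For each isolated $\xi$, choose a linear functional $\varphi_\xi$ on $\mathbb F_2^q$ that equals $1$ at $\omega(\xi)$ and vanishes at $\omega(v)$ for all $v\perp\xi$. The matrix $M'(\xi,v)=\varphi_\xi(\omega(v))$ has rank at most $q$.

Restrict both matrices to the isolated rows and columns. Their entrywise product modulo 2 is the identity matrix. The rank of an entrywise product is at most the product of the ranks, so there are at most $q(256/27)^{n/4}$ isolated vectors. Dividing by $|F_n|=16^{n/4}/4$ completes the proof. ∎

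## Appendix F. Proof of Theorem 4

Put $\ell=\log_2(4qm)\ge2$, and let $n$ be the smallest power of two with $n\ge5.3\ell$. Then $n<10.6\ell<m$. Since $\frac{5.3}4\log_2(27/16)>1$,
$$4q(16/27)^{n/4}\le1/m.\tag{4}$$

**Step 1: the blocks.** Let $E$ be an $(m-1)$-dimensional subspace orthogonal to $\bar a$, and put $\eta=1/(3\sqrt m\,(m+q))$. Choose an $\eta$-net $\mathcal V$ of the unit sphere of $E$ with at most $(3/\eta)^m$ points. For each $v\in\mathcal V$, introduce a block with output $a_v=\bar a+\varepsilon v$.

Now fix $W$. For a unit vector $x\in E$, let $\pi(x)$ be its nearest net point, with ties broken by a fixed order. Let $\omega(x)\in\mathbb F_2^q$ be column $\pi(x)$ of $W$, reduced modulo 2.

**Step 2: one direction.** Consider pairs $(\xi,V)$, where $V\subset E$ is a subspace of dimension $n-1$ and $\xi\in E$ is a unit vector orthogonal to $V$. Call the pair *separated* if
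$$\omega(\xi)\notin\operatorname{span}\{\omega(x):x\in V,\ \|x\|=1\}.$$
This condition is semialgebraic, and hence measurable. The orthogonal group of $E$ acts transitively on the pairs, so they carry a unique invariant probability measure. We claim that a random pair is separated with probability at most $1/m$.

Identify $\mathbb R^n$ with a subspace of $E$. For an orthogonal map $O$ of $E$, apply Lemma 3 to $v\mapsto\omega(Ov/\sqrt n)$. If $\xi\in F_n$ is not isolated, then the pair
$$\big(O\xi/\sqrt n,\ O(\mathbb R^n\cap\xi^\perp)\big)$$
is not separated. By (4), at most a fraction $1/m$ of these pairs are separated, for every $O$. When $O$ is drawn from Haar measure, each of them has the invariant distribution. Averaging over $O$ proves the claim.

**Step 3: many directions.** Draw a uniformly random orthonormal basis of $E$. Let its first $n-1$ vectors span $V$, and call the others $\xi_1,\dots,\xi_r$, where $r=m-n$. Each pair $(\xi_j,V)$ has the invariant distribution. Since $r/m<1$, there is a basis for which none of these pairs is separated. Fix such a basis.

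Then $\sum_j\omega(\xi_j)$ lies in the span of the values of $\omega$ on the unit sphere of $V$. We can therefore write
$$\sum_{j=1}^r\omega(\xi_j)=\sum_{l=1}^p\omega(x_l),\tag{5}$$
where the $x_l$ are unit vectors of $V$ and the $\omega(x_l)$ are linearly independent. In particular, $p\le q$.

Let $S$ consist of the net points $\pi(\xi_j)$ and $\pi(x_l)$. These points are distinct: the $\omega(x_l)$ are distinct, and orthogonal unit vectors are more than $2\eta$ apart. By (5), $W\mathbf 1_S$ is even. Hence $y=\frac12\mathbf 1_S$ is feasible for (B-$W$).

**Step 4: the gap.** Put $b=Ay$. Let $c_v=0$ on $S$ and $c_v=\varepsilon$ elsewhere. Then (B-$W$) has value zero.

Let $z$ be binary, and let $\Pi$ be the orthogonal projection onto the span of the $\xi_j$. It annihilates $\bar a$ and $V$. Since $z_v-y_v=\pm\frac12$ on $S$,
$$\frac1\varepsilon\,\Pi(Az-b)=\sum_{j=1}^r\pm\frac12\xi_j+\sum_{v\notin S}z_v\Pi v+e,\qquad\|e\|\le\frac{|S|\eta}2\le\frac1{6\sqrt m}.$$
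The first sum has norm $\sqrt r/2$. The second has norm at most $c^\top z/\varepsilon$. Therefore
$$c^\top z+\|Az-b\|\ge\frac\varepsilon2\Big(\sqrt r-\frac1{3\sqrt m}\Big).$$
Finally, $r-(m-11\ell)>0.4\ell\ge0.8$, so $\sqrt r-\sqrt{m-11\ell}>0.4/\sqrt m$. The stated bound follows. ∎

## Appendix G. Proof of Theorem 5

In both parts, the blocks are indexed by $F_n$. Suppose that $W$ has $q<\frac14(27/16)^{n/4}$ rows. Lemma 3, applied to its columns modulo 2, gives a vector $\xi$ that is not isolated. Hence there is a set $S\ni\xi$ such that $|S|\le q+1$, all other members of $S$ are orthogonal to $\xi$, and $W\mathbf 1_S$ is even. Put $y=\frac12\mathbf 1_S$ and $b=Ay$.

**(a)** For the upper bound, divide an interval of length two into $q$ equal parts and apply Theorem 3.

For the lower bound, let $n$ be the smallest power of two with $n\ge5.3\log_2(4q)$. Then $q<\frac14(27/16)^{n/4}$ and $n<11\log_2(4q)$. Put $R=q+2$, and give block $v$ the output
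$$a_v=\sum_{j=1}^nv^jR^{-j}\in[-1,1].$$
Let the costs be zero on $S$ and one elsewhere, and let $G(u)=|u-b|$. The relaxation has value zero.

A binary $z$ that uses a block outside $S$ costs at least one. For any other binary $z$, put $d=\sum_{v\in S}(2z_v-1)v$. This integer vector is nonzero, because $\xi^\top d=\pm n$. Its entries are smaller than $R$ in absolute value, so its last nonzero entry is not divisible by $R$. It follows that $\sum_jd^jR^{-j}$ is a nonzero integer multiple of $R^{-n}$. Thus $|Az-b|\ge\frac12R^{-n}$.

**(b)** Let column $v$ of $A$ list all multilinear monomials in $v$ of degree at most three. There are at most $n^3$ of them. Append the rows of $A$ to $W$ before choosing $S$, so that $b$ is integer.

The function $g(v)=(\xi^\top v)^2(n-\xi^\top v)$ is a linear combination of the rows of $A$. It is nonnegative on $F_n$, and it vanishes exactly at $\xi$ and at the vectors orthogonal to $\xi$.

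Suppose that $z\ge0$ and $Az=b$. Then $\sum_vz_vg(v)=\sum_vy_vg(v)=0$, so $z$ is supported on the zeros of $g$. The function $\xi^\top v$ is also a combination of the rows, which gives
$$nz_\xi=\sum_vz_v\,\xi^\top v=\sum_vy_v\,\xi^\top v=n/2.$$
Hence $z_\xi=1/2$, and $z$ is not binary. ∎
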